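# A Short Proof of the Babu–Rao Theorem on Estimating the Reciprocal of the Density Quantile Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Babu and Rao described the first two moments and the limit law of a kernel estimator of the derivative of the quantile function at a point. Their setting is a window $n^{-\delta}$ with $0<\delta<1/2$, and a continuous distribution with finite variance whose density is positive and continuously differentiable near the quantile. A short, self-contained proof of their theorem is given under the same assumptions. The Bahadur remainder is controlled by integration by parts, and no large deviation estimate is needed. One of the five assertions, on the second moment, is incorrect as printed. It is proved here in centered form, and the term missing from the uncentered form is computed.

## 1. INTRODUCTION

To studentize a sample quantile, one has to estimate the reciprocal of the density at the corresponding population quantile. Siddiqui [14] and Bloch and Gastwirth [5] used a difference of two order statistics for this purpose. Babu [1] used a weighted average of such differences, and Babu and Rao [2, Theorem 1] described its moments and limit law. This paper gives a short proof of their theorem.

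Let $F$ be a continuous distribution function with quantile function $Q=F^{-1}$, and fix $0<p<1$. Write the sample as $X_i=Q(U_i)$, where $U_1,\dots,U_n$ are independent and uniform on $(0,1)$. The empirical distribution functions of the $X_i$ and the $U_i$ are $F_n$ and $V_n$. The following assumptions, those of [2], are always in force:

- $F$ has a density $f$ that is positive and continuously differentiable near $Q(p)$;
- $EX_1^2<\infty$;
- the kernel $h$ is a nonzero polynomial multiplied by $e^{-v}$.

The moment conditions imposed on $h$ in [2] control the bias and will not be needed. Put $a=n^{-\delta}$. The estimator of $\theta=Q'(p)=1/f(Q(p))$ is

$$D(x,n)=n^{\delta}\int_0^{\min(x,\,(1-p)n^\delta)}\bigl(F_n^{-1}(p+va)-F_n^{-1}(p)\bigr)h(v)\,dv,\qquad x>0. \tag{1.1}$$

With $g(x)=\min(x,(\log n)^2)$, define

$$H_n(x)=\int_0^{g(x)}\bigl(Q(p+va)-Q(p)\bigr)h(v)\,dv,$$

$$Y_n(x)=\int_0^{g(x)}\bigl(V_n(p+va)-V_n(p)-va\bigr)h(v)\,dv,$$

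$$\sigma^2(x)=\int_0^x\!\!\int_0^x\min(u,v)h(u)h(v)\,du\,dv,\qquad \sigma^2=\sigma^2(\infty).$$

As in [2], we approximate $D(x,n)-n^\delta H_n(x)$ in mean square by $-\theta n^\delta Y_n(x)$. The difficulty lies in the remainder of Bahadur's representation [4]. Babu and Rao bound it by a large deviation estimate of Babu and Singh [3], and they use two further results from [1] to pass from uniform samples to $F$. Ghosh's simple proof [8] of the representation gives a remainder $o_p(n^{-1/2})$, which is too weak here. For compactly supported kernels, asymptotic normality was proved by Falk [7] and recently by Jacobsen and Neumeyer [11], who also use a Bahadur approximation. Those limit theorems do not give the moment assertions.

The closest earlier work on the remainder is that of Duttweiler [6], who computed its exact mean square for uniform samples in terms of incomplete beta functions. Watts [15] and Gribkova and Helmers [9] treat intermediate order statistics. The rate in (2.4) below is Duttweiler's. Our contribution is to reach it in a few lines from the inequality

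$$n\operatorname{Var}\bigl(U_{(k)}+V_n(t)\bigr)\le E|U_{(k)}-t|,$$

and to pass to $F$ by a single Taylor inequality valid on all of $(0,1)$. The first step uses two classical integrations by parts: the Pearson–Stein identity for the beta law, and a case of Hoeffding's covariance identity ([10]; see [13, Corollary 2.3]). Both are derived where they are used. The only limit theorem quoted in Section 2 is Lindeberg's.

One correction is necessary. Part (ii) of the theorem is printed in [2] as

$$n^{1-\delta}E\,D(x,n)^2=\theta^2\sigma^2(x)+n^{1+\delta}H_n^2(x)+O(n^{-\varepsilon}). \tag{1.2}$$

This is false for all small $x$. We prove (ii), with the same error term, for the second moment about $n^\delta H_n(x)$, which is the statement that the argument of [2] supports. The other four parts are proved as stated, with an explicit $\varepsilon$.

Section 2 contains the whole proof. Section 3 finds the term missing from (1.2). The Appendix shows what remains true for $1/2\le\delta<1$.

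## 2. THE MAIN THEOREM

We write $\|\cdot\|$ for the $L^2$ norm and $U_{(k)}$ for the $k$th smallest of the $U_i$. Thus $V_n^{-1}(t)=U_{(\lceil nt\rceil)}$ and $F_n^{-1}(t)=Q(V_n^{-1}(t))$. Constants $C$ depend only on $F,p,h,\delta$, and after Lemma 1 we take $n$ sufficiently large.

**LEMMA 1.** *Let $1\le k\le n$, $\xi=U_{(k)}$ and $\mu=k/(n+1)$. Then $E\xi=\mu$, and*

(a) $E(\xi-\mu)^{2r}\le C_r n^{-r}$ *for* $r=1,2,\dots$, *where $C_r$ depends only on $r$;*

(b) $n\operatorname{Var}(\xi+V_n(t))\le E|\xi-t|$ *for* $0\le t\le1$.

*Proof.* The density $b(u)$ of $\xi$ is proportional to $u^{k-1}(1-u)^{n-k}$. So $u(1-u)b(u)$ vanishes at $0$ and $1$ and has derivative $-(n+1)(u-\mu)b(u)$. Integration by parts gives $E\xi=\mu$ and

$$(n+1)E(\xi-\mu)^{2r}=(2r-1)E\bigl[\xi(1-\xi)(\xi-\mu)^{2r-2}\bigr]. \tag{2.1}$$

Part (a) follows by induction on $r$.

For (b), let $K(u,t)=\min(u,t)-ut$. As a function of $u$, it vanishes at $0$ and $1$ and has derivative $I(u\le t)-t$. When the other observations are held fixed, $\xi$ is a continuous, piecewise linear function of $U_i$ with slope $I(U_i=\xi)$. Integrating by parts in $U_i$, we get

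$$E\bigl[\xi\,(I(U_i\le t)-t)\bigr]=-E\bigl[I(U_i=\xi)K(\xi,t)\bigr].$$

Almost surely exactly one $U_i$ equals $\xi$, so summing over $i$ gives

$$n\operatorname{Cov}(\xi,V_n(t))=-EK(\xi,t). \tag{2.2}$$

Also $n\operatorname{Var}V_n(t)=K(t,t)$, and $n\operatorname{Var}\xi\le EK(\xi,\xi)$ by (2.1) with $r=1$. Hence

$$n\operatorname{Var}(\xi+V_n(t))\le E\bigl[K(\xi,\xi)-2K(\xi,t)+K(t,t)\bigr]=E\bigl[|\xi-t|-(\xi-t)^2\bigr]. \qquad\blacksquare$$

If $k=\lceil nt\rceil$, then $|\mu-t|\le1/n$. Lemma 1 therefore gives, uniformly in $0<t\le1$,

$$E(V_n^{-1}(t)-t)^{2r}=O(n^{-r}), \tag{2.3}$$

$$\|V_n^{-1}(t)+V_n(t)-2t\|\le Cn^{-3/4}. \tag{2.4}$$

By the inverse function theorem, we can fix $\eta>0$ such that $Q$ is twice continuously differentiable on $[p-2\eta,p+2\eta]\subset(0,1)$.

**LEMMA 2.** *For $p\le t\le p+\eta$,*

$$\bigl\|F_n^{-1}(t)-Q(t)-\theta(V_n^{-1}(t)-t)\bigr\|\le C\bigl((t-p)n^{-1/2}+n^{-1}\bigr).$$

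*Proof.* Since $Q$ is monotone, $|Q|\ge|Q(u)|$ on at least one of $(0,u)$ and $(u,1)$. Thus $u(1-u)Q(u)^2\le EX_1^2$. It follows that

$$|Q(u)-Q(t)-Q'(t)(u-t)|\le \frac{C(u-t)^2}{\sqrt{u(1-u)}},\qquad 0<u<1. \tag{2.5}$$

Indeed, for $|u-t|\le\eta$ this follows from Taylor's theorem. For $|u-t|>\eta$, each of the three terms on the left is at most $C/\sqrt{u(1-u)}$.

Put $u=\xi=U_{(k)}$ with $k=\lceil nt\rceil$. The beta integral gives

$$E\bigl(\xi(1-\xi)\bigr)^{-2}=\frac{n(n-1)(n-2)(n-3)}{(k-1)(k-2)(n-k)(n-k-1)}\le C. \tag{2.6}$$

By the Cauchy–Schwarz inequality and (2.3) with $r=4$, the right side of (2.5) has norm at most $C/n$. Replacing $Q'(t)$ by $\theta$ costs at most $C(t-p)\|\xi-t\|\le C(t-p)n^{-1/2}$. $\blacksquare$

Now set

$$Z_n(x)=n^{(1-\delta)/2}\theta^{-1}\bigl(D(x,n)-n^\delta H_n(x)\bigr),\qquad L_n(x)=-n^{(1+\delta)/2}Y_n(x).$$

**LEMMA 3.** *Let $0<\delta<1/2$ and $\varepsilon=\min(\delta/2,\ 1/4-\delta/2)$. Then $\|Z_n(x)-L_n(x)\|\le Cn^{-\varepsilon}$ for all $x>0$.*

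*Proof.* Let $R_n(t)=F_n^{-1}(t)-Q(t)+\theta(V_n(t)-t)$. By the definitions,

$$\theta\bigl(Z_n(x)-L_n(x)\bigr)=n^{(1+\delta)/2}\Bigl\{\int_0^{g(x)}\bigl(R_n(p+va)-R_n(p)\bigr)h(v)\,dv+B_n\Bigr\},$$

where $B_n$ is the part of the integral in (1.1) over $v>(\log n)^2$. Since $E\max_i X_i^2\le nEX_1^2$,

$$\|B_n\|\le Cn^{1/2}\int_{(\log n)^2}^\infty|h(v)|\,dv\le Cn^{-2}. \tag{2.7}$$

Lemma 2 and (2.4) give $\|R_n(p+va)\|\le C(van^{-1/2}+n^{-3/4})$ for $0\le v\le(\log n)^2$. By Minkowski's inequality,

$$\|Z_n(x)-L_n(x)\|\le Cn^{(1+\delta)/2}\bigl(an^{-1/2}+n^{-3/4}\bigr)=C\bigl(n^{-\delta/2}+n^{\delta/2-1/4}\bigr). \qquad\blacksquare$$

For any $0<\delta<1$, the variable $L_n(x)$ is a sum of $n$ i.i.d. centered terms, each bounded by $Cn^{(\delta-1)/2}$. The indicators of $p<U_1\le p+ua$ and $p<U_1\le p+va$ have covariance $a\min(u,v)-a^2uv$. Hence, uniformly in $x$,

$$EL_n(x)^2=\sigma^2(g(x))-a\Bigl(\int_0^{g(x)}vh(v)\,dv\Bigr)^2=\sigma^2(x)+O(n^{-\delta}). \tag{2.8}$$

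Moreover $\sigma^2(x)=\int_0^x(\int_y^xh)^2\,dy>0$ for $0<x\le\infty$. Lindeberg's theorem now gives

$$L_n(x)\xrightarrow{d}N(0,\sigma^2(x))\quad\text{for fixed }x,\qquad L_n(\log n)\xrightarrow{d}N(0,\sigma^2). \tag{2.9}$$

**THEOREM 1** (Babu and Rao [2], with (ii) corrected). *Under the assumptions of Section 1, let $0<\delta<1/2$ and $\varepsilon=\min(\delta/2,\ 1/4-\delta/2)$, and let $W$ be a standard Brownian motion.*

(i) *Uniformly in $x>0$,*
$$ED(x,n)=n^\delta H_n(x)+O(n^{-\varepsilon+(\delta-1)/2}).$$

(ii) *Uniformly in $x>0$,*
$$n^{1-\delta}E\bigl(D(x,n)-n^\delta H_n(x)\bigr)^2=\theta^2\sigma^2(x)+O(n^{-\varepsilon}).$$

(iii) *For each $x>0$,*
$$n^{(1-\delta)/2}\theta^{-1}\bigl(D(x,n)-n^\delta H_n(x)\bigr)=-n^{(1+\delta)/2}Y_n(x)+o_p(1)\xrightarrow{d}\int_0^xW(v)h(v)\,dv.$$

(iv) *The statistic $T_n=n^{(1-\delta)/2}\theta^{-1}\bigl(D(\log n,n)-n^\delta H_n(\log n)\bigr)$ satisfies*
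$$T_n\xrightarrow{d}\int_0^\infty W(v)h(v)\,dv\sim N(0,\sigma^2).$$

(v) $ET_n^2=\sigma^2+o(1)$.

*Proof.* Both $|EZ_n(x)|$ and $\bigl|\,\|Z_n(x)\|-\|L_n(x)\|\,\bigr|$ are at most $\|Z_n(x)-L_n(x)\|\le Cn^{-\varepsilon}$. The first bound is (i). The second gives (ii), by (2.8) and the boundedness of $\sigma^2(x)$. Taking $x=\log n$ in (ii) gives (v). Finally, $\int_0^xW(v)h(v)\,dv$ has the law $N(0,\sigma^2(x))$ for $0<x\le\infty$, so (iii) and (iv) follow from Lemma 3 and (2.9). $\blacksquare$

## 3. THE UNCENTERED SECOND MOMENT

Formula (1.2) omits the cross term that arises when the square is expanded about $n^\delta H_n(x)$. This term does not tend to zero, because $nt$ is rounded upward in the definition of $F_n^{-1}(t)$. Write

$$\rho(y)=\lceil y\rceil-y,\qquad M_j(x)=\int_0^xv^jh(v)\,dv.$$

**THEOREM 2.** *Under the assumptions of Theorem 1, uniformly in $x>0$,*

$$n^{1-\delta}ED(x,n)^2=\theta^2\sigma^2(x)+n^{1+\delta}H_n^2(x)+\theta^2\bigl(1-2\rho(np)\bigr)M_0(x)M_1(x)+o(1).$$

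*Proof.* Take any sequence $t=t_n$ in $[p,\,p+a(\log n)^2]$, put $\xi=V_n^{-1}(t)$, and define $A_n$ by

$$Q(\xi)-Q(t)=Q'(t)(\xi-t)+A_n(\xi-t)^2.$$

By Taylor's theorem, $A_n\to Q''(p)/2$ in probability. By (2.5) and (2.6), $EA_n^4\le C$, so the convergence also holds in $L^2$. The beta mean and variance give

$$nE(\xi-t)=\rho(nt)-p+o(1),\qquad nE(\xi-t)^2\to p(1-p),$$

and $\|n(\xi-t)^2\|\le C$ by (2.3). Therefore

$$nE\bigl(F_n^{-1}(t)-Q(t)\bigr)=\theta\bigl(\rho(nt)-p\bigr)+\tfrac12p(1-p)Q''(p)+o(1).$$

This holds uniformly in $t$, since the sequence was arbitrary. Together with (2.7) it yields

$$n^{1-\delta}E\bigl(D(x,n)-n^\delta H_n(x)\bigr)=\theta\int_0^{g(x)}\bigl(\rho(np+n^{1-\delta}v)-\rho(np)\bigr)h(v)\,dv+o(1).$$

The function $\rho-\frac12$ has a bounded primitive. Integration by parts thus shows that the right side equals $\theta(\frac12-\rho(np))M_0(x)+o(1)$, uniformly in $x$. Also $n^\delta H_n(x)=\theta M_1(x)+o(1)$ uniformly in $x$. It remains to expand $D(x,n)^2$ about $n^\delta H_n(x)$ and apply Theorem 1(ii). $\blacksquare$

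*Note 1.* Consecutive values of $\rho(np)$ differ by $-p$ or $1-p$, so $1-2\rho(np)$ does not tend to zero. Hence (1.2) fails whenever $M_0(x)M_1(x)\ne0$. This includes all small $x$, because $h$ has a constant sign immediately to the right of $0$.

*Note 2.* By (i) and (ii), formula (1.2) becomes true, with its error $O(n^{-\varepsilon})$, when $n^{1+\delta}H_n^2(x)$ is replaced by $n^{1-\delta}(ED(x,n))^2$.

*Note 3.* The correction does not affect the application to mean square error. If $n^\delta H_n(\log n)-\theta=o(n^{(\delta-1)/2})$, then (v) gives $n^{1-\delta}E(D(\log n,n)-\theta)^2\to\theta^2\sigma^2$.

## APPENDIX

The same lemmas also settle the case of narrower windows. Nothing here is needed for Theorem 1.

**THEOREM 3.** *Under the assumptions of Section 1, let $1/2\le\delta<1$ and $\varepsilon=(1-\delta)/4$. Then all conclusions of Theorem 1 hold, except for the relation $Z_n(x)=L_n(x)+o_p(1)$ in (iii), which fails for every $x>0$.*

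*Proof.* Put $m=n^{1-\delta}$ and $j=\lceil np\rceil$. The $n+1$ spacings into which the $U_i$ divide $[0,1]$ are exchangeable (see Pyke [12]). Moving the first $j$ spacings to the end therefore produces a new ordered uniform sample, with

$$U'_{(i)}=U_{(j+i)}-U_{(j)},\qquad 0\le i\le n-j.$$

Let $V_n'$ be its empirical distribution function.

For $0\le v\le(\log n)^2$, put $\xi_v=V_n^{-1}(p+va)$. Then $\xi_v-\xi_0=U'_{(i)}$ for an $i$ with $|i-mv|<1$. Since $\operatorname{Var}U'_{(i)}\le i/n^2$ and $|EU'_{(i)}-va|\le2/n$,

$$E|\xi_v-\xi_0-va|\le C(1+v)m^{1/2}/n. \tag{A.1}$$

Lemma 1(b), which is trivially true for $i=0$ as well, now gives

$$\|\xi_v-\xi_0+V_n'(va)-2va\|\le C(1+v)m^{1/4}/n.$$

Define $L_n'$ like $L_n$, with $V_n'(va)$ in place of $V_n(p+va)-V_n(p)$. The last bound, Lemma 2, (2.7) and Minkowski's inequality give, uniformly in $x$,

$$\|Z_n(x)-L_n'(x)\|\le C(n^{-\delta/2}+m^{-1/4})\le Cn^{-\varepsilon}.$$

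Since $L_n'(x)$ and $L_n(x)$ have the same law, the proof of Theorem 1 yields all the positive assertions.

For the negative assertion, fix $x$. By Lemma 2, $Z_n(x)$ differs by $o(1)$ in $L^2$ from $n^{(1+\delta)/2}\int_0^x(\xi_u-\xi_0-ua)h(u)\,du$. Writing $\lambda$ for Lebesgue measure, we obtain from (2.2)

$$EZ_n(x)L_n(x)=\frac1a\int_0^x\!\!\int_0^xE\,\lambda\bigl([\xi_0,\xi_u]\cap[p,p+va]\bigr)h(u)h(v)\,du\,dv+o(1).$$

By (A.1), we may replace $\xi_u$ here by $\xi_0+ua$. Thus $EZ_n(x)L_n(x)=E\gamma(N_n)+o(1)$, where

$$N_n=\frac{\xi_0-p}{a},\qquad \gamma(w)=\int\psi(y)\psi(y-w)\,dy,\qquad \psi(y)=I(0\le y\le x)\int_y^xh.$$

The Cauchy–Schwarz inequality gives $\gamma(w)\le\gamma(0)=\sigma^2(x)$, and $\gamma(w)=0$ for $|w|\ge x$. Furthermore $|N_n|\ge n^{1/2}|\xi_0-p|$, and $n^{1/2}(\xi_0-p)$ has a nondegenerate normal limit by (2.4). So $\liminf P(|N_n|\ge x)>0$. It follows that $\limsup EZ_n(x)L_n(x)<\sigma^2(x)$, and hence $\liminf\|Z_n(x)-L_n(x)\|>0$.

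The sequences $Z_n(x)^2$ and $L_n(x)^2$ converge in law, and their means converge to the mean of the limit. They are therefore uniformly integrable. Consequently $Z_n(x)-L_n(x)$ cannot tend to zero in probability. $\blacksquare$
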